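\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,enumitem,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{defi}{Definition}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the moderate deviations in stable but nearly unstable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pro\"ia proved a moderate deviation principle for the empirical covariance of a stationary autoregression of any order whose companion matrix has a spectral radius tending to 1. We give a short proof of this theorem, without truncation, blocking or diagonalization. The limiting Laplace transform is read off an exponential martingale, the errors are controlled by a convexity inequality for moving averages, and the only limit theorem used is that of G\"artner and Ellis. The eigenvalues need not be distinct. We also recover the deviations of the OLS estimator and, in a separate complement, we enlarge the range of speeds to one that is optimal in the univariate case.
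\end{abstract}

\maketitle

\section{Introduction and Assumptions}

Least squares estimation in an autoregression behaves very differently according to whether the companion matrix is stable or has eigenvalues on the unit circle, see Chan and Wei \cite{CW}. One way to describe the transition is to let the coefficients approach the boundary as the sample grows. The asymptotic normality in this setting is studied by Phillips and Magdalinos \cite{PM} for the first order, and by Badreau and Pro\"ia \cite{BaP} for higher orders.

The moderate deviations were obtained by Miao, Wang and Yang \cite{MWY} for the first order and by Pro\"ia \cite[Thm.~2.1]{P} for any order. The proof in \cite{P} is the only one we know in that generality. It diagonalizes the companion matrix, truncates the process into an $m_n$--dependent sequence, and controls the remainder with a deviation inequality of Mas and Menneteau \cite{MM}. Two successive blockings and a fourth-moment calculation then lead to the Laplace transform. A second line of work uses martingales, as do Worms \cite{W} and Bitseki Penda \textit{et al.} \cite{BDP} for fixed coefficients, and Jiang, Yang and Yu \cite{JYY} for a nearly unstable model with correlated errors. The last two papers truncate the martingale in order to apply a theorem of Puhalskii, and the conditions on the speed in \cite{JYY} are more restrictive than those of \cite{P}.

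In this paper we keep the martingale untruncated and compute its Laplace transform directly. Two observations make this possible. First, a convex function summed along a moving average has an exponential moment no larger than if the terms were independent copies of the noise (Lemma \ref{LemConv}). This disposes of the boundary terms and of the non-quadratic part of the cumulants. Second, the quadratic part is the empirical covariance itself, so its fluctuation is essentially the same martingale multiplied by a vanishing factor, and a crude bound suffices (Lemma \ref{LemRes}).

Several ingredients are borrowed, although we prove them all. The decomposition \eqref{Decomp} is a form of the one in \cite{MWY,P}. Deriving moderate deviations from an exponential martingale is classical, see \textit{e.g.} \cite{D,W}. Lemma \ref{LemConv} extends the use of Jensen's inequality made in \cite{MWY,P} for the initial value, and it is close to the pathwise bounds on sums of powers in \cite{BeP,JYY}. Lemma \ref{LemMat} is a quantitative form of an averaging argument known in connection with Datko's theorem \cite{Da}.

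Let $(\veps_k)_{k\in\dZ}$ be i.i.d., centered, with variance $\sigma^2>0$. For each $n\geq1$, consider
\begin{equation*}
X_{n,k}=\sum_{i=1}^p\theta_{n,i}\,X_{n,k-i}+\veps_k .
\end{equation*}
Put $\theta_n=(\theta_{n,1},\dots,\theta_{n,p})^T$, $\Phi_{n,k}=(X_{n,k},\dots,X_{n,k-p+1})^T$, $U=(1,0,\dots,0)^T$ and $K=UU^T$. Then
\begin{equation}\label{VAR}
\Phi_{n,k}=A_n\Phi_{n,k-1}+\veps_kU,\qquad
A_n=\begin{pmatrix}\theta_{n,1}\ \cdots\ \theta_{n,p-1}&\theta_{n,p}\\ I_{p-1}&0\end{pmatrix}.
\end{equation}
The spectral radius $\rho_n$ of $A_n$ will be less than 1. As in \cite{P}, we work with the stationary solution, whose variance is denoted by $\Gamma_n$:
\begin{equation}\label{Causal}
\Phi_{n,k}=\sum_{\ell\geq0}A_n^\ell U\,\veps_{k-\ell},\qquad \Gamma_n=A_n\Gamma_nA_n^T+\sigma^2K .
\end{equation}
The matrix $B_n=I_{p^2}-A_n\otimes A_n$ has the inverse $\sum_{\ell\geq0}(A_n\otimes A_n)^\ell$.

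\begin{rem}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\Sigma^\dagger$ is the Moore--Penrose inverse of $\Sigma$. All limits are taken as $n\to\infty$.
\end{rem}

\subsection{Hypotheses}

\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise.} $\dE[\de^{\alpha\veps_1^2}]<\infty$ for some $\alpha>0$.
\item\label{H2} \textit{Companion matrix.} $A_n$ converges to a matrix $A$.
\item\label{H3} \textit{Spectral radius.} $\rho_n<1$ for all $n$, and $\rho_n\to1$.
\item\label{H4} \textit{Renormalization.} With $\beta_n=\|B_n^{-1}\|_*$ for some matrix norm $\|\cdot\|_*$,
\begin{equation*}
H_n:=B_n^{-1}/\beta_n\to H\qquad\text{and}\qquad h_n:=(1-\rho_n)\,\beta_n\to h>0 .
\end{equation*}
\item\label{H5} \textit{Scale.} $b_n\to\infty$ and $b_n=o\big(\sqrt n\,(1-\rho_n)^{3/2}\big)$.
\end{enumerate}

\subsection{Comments on the hypotheses}

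These hypotheses are implied by those of \cite{P}, where the eigenvalues of $A$ must also be distinct and non-zero, and where the exponent in \ref{H5} is $\frac32+\eta$ with $\eta>0$. Note that $\beta_n\to\infty$. Since \eqref{Causal} gives $\vect(\Gamma_n)=\sigma^2B_n^{-1}\vect(K)$, we have
\begin{equation}\label{Gam}
\Gamma_n/\beta_n\to\Gamma,\qquad\text{where}\quad\vect(\Gamma)=\sigma^2H\vect(K).
\end{equation}
With $\Gamma^A=A\Gamma A^T$, the limiting covariance found in \cite{P} is
\begin{equation}\label{Ups}
\Upsilon=\sigma^2H\big(K\otimes\Gamma^A+U\otimes\Gamma^A\otimes U^T+U^T\otimes\Gamma^A\otimes U+\Gamma^A\otimes K\big)H^T .
\end{equation}

\section{Main results}

We first fix the terminology and state the version of the G\"artner--Ellis theorem that we use.

\begin{defi}
Random vectors $Z_n\in\dR^d$ satisfy a large deviation principle (LDP) with speed $(b_n^2)$ and good rate $I:\dR^d\to[0,\infty]$ if $I$ has compact level sets and, for every Borel set $F$,
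\begin{equation*}
-\inf_{F^\circ}I\leq\liminf b_n^{-2}\ln\dP(Z_n\in F)\leq\limsup b_n^{-2}\ln\dP(Z_n\in F)\leq-\inf_{\bar F}I .
\end{equation*}
\end{defi}

Let $\Sigma$ be symmetric and non-negative definite, and suppose that
\begin{equation}\label{GE}
b_n^{-2}\ln\dE\big[\de^{\,b_n^2\langle\lambda,Z_n\rangle}\big]\to\tfrac12\langle\lambda,\Sigma\lambda\rangle\qquad\text{for all }\lambda\in\dR^d .
\end{equation}
By the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ}, $(Z_n)$ then satisfies an LDP with speed $(b_n^2)$. Its good rate is the Legendre transform of the limit, equal to $\frac12\langle x,\Sigma^\dagger x\rangle$ on $\im(\Sigma)$ and to $+\infty$ elsewhere.

\subsection{Moderate deviations}

The following statement contains Theorem 2.1 of \cite{P}.

\begin{thm}\label{Thm}
Under \ref{H1}--\ref{H5}, the sequence
\begin{equation*}
Z_n=\frac{\sqrt n\,(1-\rho_n)^{3/2}}{b_n}\,\vect\bigg(\frac1n\sum_{k=1}^n\big(\Phi_{n,k}\Phi_{n,k}^T-\Gamma_n\big)\bigg)
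\end{equation*}
satisfies an LDP with speed $(b_n^2)$ and good rate
\begin{equation*}
I_\Gamma(x)=\begin{cases}\frac1{2h^3}\langle x,\Upsilon^\dagger x\rangle&\text{if }x\in\im(\Upsilon),\\+\infty&\text{otherwise.}\end{cases}
\end{equation*}
\end{thm}
\begin{proof}
See Section \ref{SecThm}.
\end{proof}

We also recover Corollary 2.2 of \cite{P}. For $\pi\geq0$, let $\Gamma_\pi=\Gamma+\pi I_p$ and
\begin{gather*}
S_{n-1}=\sum_{k=1}^n\Phi_{n,k-1}\Phi_{n,k-1}^T,\qquad S_{n-1}^\pi=S_{n-1}+\pi n\beta_nI_p,\\
\widehat\theta_n^{\,\pi}=(S_{n-1}^\pi)^{-1}\sum_{k=1}^n\Phi_{n,k-1}X_{n,k},\qquad\theta_n^\pi=(S_{n-1}^\pi)^{-1}S_{n-1}\theta_n .
\end{gather*}
For $\pi=0$, we have $\theta_n^0=\theta_n$ and $\widehat\theta_n^{\,0}$ is the OLS estimator, defined arbitrarily when $S_{n-1}$ is singular.

\begin{cor}\label{Cor}
Assume \ref{H1}--\ref{H5}, and let $\pi>0$, or $\pi=0$ if $\Gamma$ is invertible. Then
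\begin{equation*}
\frac{\sqrt n}{b_n\,(1-\rho_n)^{1/2}}\,\big(\widehat\theta_n^{\,\pi}-\theta_n^\pi\big)
\end{equation*}
satisfies an LDP with speed $(b_n^2)$ and good rate
\begin{equation*}
I_\theta^\pi(x)=\begin{cases}\frac h{2\sigma^2}\langle x,\Gamma_\pi\Gamma^\dagger\Gamma_\pi x\rangle&\text{if }x\in\im(\Gamma_\pi^{-1}\Gamma),\\+\infty&\text{otherwise.}\end{cases}
\end{equation*}
In particular, $I_\theta^0(x)=\frac h{2\sigma^2}\langle x,\Gamma x\rangle$.
\end{cor}
\begin{proof}
See Section \ref{SecCor}.
\end{proof}

\subsection{Two explicit examples}

\subsubsection{Univariate case}
For $p=1$, take $\beta_n=(1-\rho_n^2)^{-1}$. Then $H=1$, $h=\frac12$, $\Gamma=\sigma^2$ and $\Upsilon=4\sigma^4$, so that $I_\Gamma(x)=x^2/\sigma^4$ and $I_\theta^0(x)=x^2/4$.

\subsubsection{One nearly unit root and a double stable root}
Let $p=3$, and let $A_n$ have the characteristic polynomial $(z-\rho_n)(z-\mu)^2$ with $|\mu|<\rho_n<1$ and $\rho_n\to1$. The spectral projector $\Pi_n=(A_n-\mu I_3)^2/(\rho_n-\mu)^2$ has a non-zero limit, and the eigenvalues of $A_n\otimes A_n$ other than $\rho_n^2$ have modulus at most $|\mu|$. Hence $B_n^{-1}=(1-\rho_n^2)^{-1}\,\Pi_n\otimes\Pi_n+O(1)$, and \ref{H2}--\ref{H4} hold although $A_n$ is not diagonalizable.

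\subsection{Discussion on the speed and conclusion}

The exponent $\frac32$ of \ref{H5} is only used in Lemma \ref{LemThree}. A finer proof of that lemma gives the following complement, on which the results above do not depend.

\begin{prop}\label{Prop}
Theorem \ref{Thm} and Corollary \ref{Cor} remain true if \ref{H5} is replaced by $b_n\to\infty$ and $b_n^2=o(n(1-\rho_n))$.
\end{prop}
\begin{proof}
See Section \ref{SecProp}.
\end{proof}

For $1-\rho_n=cn^{-a}$, this allows every $0<a<1$ instead of $0<a<\frac13$. The condition $b_n^2=o(n(1-\rho_n))$ is necessary for Theorem \ref{Thm} when $p=1$. Indeed, a sum of squares is non-negative, so $Z_n\geq-\sigma^2\sqrt{n(1-\rho_n)}/b_n$. If the condition fails, some half-line $(-\infty,-r)$ has probability zero along a subsequence, whereas $I_\Gamma$ is finite on it.

Finally, we have kept \ref{H4}, which forces $\|B_n^{-1}\|$ to be of order $(1-\rho_n)^{-1}$. We do not address the question, raised in \cite{P}, of the right normalization when multiple unit roots make it grow faster.

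\section{Technical proofs}

The letter $C$ denotes a positive constant, independent of $n$, which may change at each occurrence. We write $\Phi_k$ for $\Phi_{n,k}$.

\subsection{Two elementary tools}

\begin{lem}\label{LemMat}
Let $L_n=\sum_{\ell\geq0}\|A_n^\ell\|$, $s_n=\sum_{\ell\geq0}\|A_n^\ell\|^2$ and $m=\lfloor2s_n\rfloor$. Then $\|A_n^m\|\leq\frac12$ and $L_n\leq3s_n\leq C\beta_n$.
\end{lem}
\begin{proof}
Both series converge because $\rho_n<1$. By equivalence of norms,
\begin{equation*}
s_n\leq\sum_{\ell\geq0}\operatorname{tr}\big(A_n^\ell(A_n^\ell)^T\big)=\langle\vect(I_p),B_n^{-1}\vect(I_p)\rangle\leq C\beta_n .
\end{equation*}
The Cauchy--Schwarz inequality gives $(m+1)\|A_n^m\|\leq\sum_{j=0}^m\|A_n^j\|\,\|A_n^{m-j}\|\leq s_n$, so $\|A_n^m\|\leq\frac12$. Splitting $L_n$ at $\ell=m$, we get $L_n\leq\sqrt{ms_n}+\frac12L_n$, whence $L_n\leq3s_n$.
\end{proof}

\begin{lem}\label{LemConv}
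Let $(\zeta_j)_{j\in\dZ}$ be i.i.d., non-negative and integrable, let $(a_\ell)_{\ell\geq0}$ be non-negative with sum 1, and let $f:\dR^+\to\dR^+$ be convex and non-decreasing. For every finite $I\subset\dZ$,
\begin{equation*}
\dE\exp\bigg(\sum_{k\in I}f\Big(\sum_{\ell\geq0}a_\ell\,\zeta_{k-\ell}\Big)\bigg)\leq\big(\dE\,\de^{f(\zeta_0)}\big)^{|I|}.
\end{equation*}
\end{lem}
\begin{proof}
By convexity, the exponent is at most $\sum_jw_jf(\zeta_j)$, where the weights $w_j=\sum_{k\in I,\,k\geq j}a_{k-j}$ lie in $[0,1]$ and add up to $|I|$. Conclude by independence, monotone convergence and Jensen's inequality $\dE\,\de^{w_jf(\zeta_j)}\leq(\dE\,\de^{f(\zeta_0)})^{w_j}$.
\end{proof}

\subsection{Proofs of the main results}

Set
\begin{equation*}
D_n=\vect(S_{n-1}-n\Gamma_n),\qquad M_n=\sum_{k=1}^n\Phi_{k-1}\,\veps_k,\qquad J_n=U\otimes A_n+A_n\otimes U,
\end{equation*}
so that $J_nx=\vect(A_nxU^T+Ux^TA_n^T)$ for $x\in\dR^p$. By \eqref{VAR} and \eqref{Causal},
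\begin{equation*}
\Phi_k\Phi_k^T-\Gamma_n=A_n(\Phi_{k-1}\Phi_{k-1}^T-\Gamma_n)A_n^T+\veps_k(A_n\Phi_{k-1}U^T+U\Phi_{k-1}^TA_n^T)+(\veps_k^2-\sigma^2)K .
\end{equation*}
Summing over $k$, vectorizing and inverting $B_n$, we obtain
\begin{equation}\label{Decomp}
D_n=\beta_nH_n(J_nM_n+T_n),\qquad T_n=\vect\Big(\sum_{k=1}^n(\veps_k^2-\sigma^2)K+\Phi_0\Phi_0^T-\Phi_n\Phi_n^T\Big).
\end{equation}
Let $J=\lim J_n$. Since $Jx=U\otimes Ax+Ax\otimes U$, expanding $Jxx^TJ^T$ gives the four terms in the parentheses of \eqref{Ups}, with $xx^T$ in place of $\Gamma$. As $\Gamma$ is a sum of such matrices,
\begin{equation}\label{UpsJ}
\Upsilon=\sigma^2HJ\,\Gamma J^TH^T .
\end{equation}
We shall use the two scales $t_n=b_n/\sqrt{n\beta_n}$ and $u_n=t_n\beta_n$. By \ref{H4} and \ref{H5},
\begin{equation}\label{Scales}
u_n\beta_n=\frac{nu_n^3}{b_n^2}=\frac{b_n\beta_n^{3/2}}{\sqrt n}\to0,
\end{equation}
and in particular $u_n\to0$ and $t_n\to0$.

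\subsubsection{The exponential martingale}

Let $\psi(y)=\ln\dE\,\de^{y\veps_1}$. From $y\veps_1\leq y^2/(4\alpha)+\alpha\veps_1^2$ we get $0\leq\psi(y)\leq C(1+y^2)$ on $\dR$. Moreover $\psi(y)=\frac{\sigma^2}2y^2+O(|y|^3)$ near 0. Hence, for all $y\in\dR$,
\begin{equation}\label{Psi}
\psi(y)\leq Cy^2\qquad\text{and}\qquad\Big|\psi(y)-\frac{\sigma^2}2y^2\Big|\leq Cg(|y|),\qquad\text{where}\quad g(x)=\frac{x^3}{1+x}.
\end{equation}
On $\dR^+$, the function $g$ is increasing, and it is convex since $g''(x)=2-2(1+x)^{-3}$. It also satisfies $g(x)\leq\min(x^2,x^3)$ and $g(cx)\leq c^3g(x)$ for $c\geq1$.

As $\veps_k$ is independent of the past, successive conditioning gives, for all $w\in\dR^p$,
\begin{equation}\label{Mart}
\dE\,\de^{\langle w,M_n\rangle-V_n(w)}=1,\qquad\text{where}\quad V_n(w)=\sum_{k=1}^n\psi(\langle w,\Phi_{k-1}\rangle).
\end{equation}
The proof consists in replacing $V_n(w)$ by a constant in this identity, for $w$ of order $t_n$.

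\subsubsection{The negligible terms}

Call a sequence of random vectors $R_n\in\dR^d$ \emph{negligible} if
\begin{equation*}
\ln\dE\,\de^{c\|R_n\|}=o(b_n^2)\qquad\text{for every }c>0 .
\end{equation*}
This property is preserved by sums (by the Cauchy--Schwarz inequality), by domination in norm, and by multiplication by bounded deterministic matrices. Deterministic sequences that are $o(b_n^2)$ have it. Since $\de^{c\|x\|}\leq\sum_{v\in\{-c,c\}^d}\de^{\langle v,x\rangle}$, it holds as soon as
\begin{equation}\label{Crit}
\limsup b_n^{-2}\ln\dE\,\de^{\langle v,R_n\rangle}\leq0\qquad\text{for every }v\in\dR^d .
\end{equation}

\begin{lem}\label{LemThree}
The following three sequences are negligible:
\begin{equation*}
t_n\|\Phi_0\|^2,\qquad u_n^2t_n^2\sum_{k=1}^n\|\Phi_{k-1}\|^2,\qquad\sum_{k=1}^ng(t_n\|\Phi_{k-1}\|).
\end{equation*}
\end{lem}
\begin{proof}
By \eqref{Causal}, $\|\Phi_k\|\leq\sum_\ell a_\ell\zeta_{k-\ell}$ with $a_\ell=\|A_n^\ell\|/L_n$ and $\zeta_j=L_n|\veps_j|$. Let $f$ be as in Lemma \ref{LemConv} and put $F=f(L_n|\veps_0|)$. Then, for $N\geq1$,
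\begin{equation}\label{Key}
\ln\dE\exp\Big(\sum_{k=1}^Nf(\|\Phi_{k-1}\|)\Big)\leq N\ln\dE\,\de^F\leq N\,\dE[\de^F-1]\leq N\,\dE[F\de^F].
\end{equation}
Fix $c>0$ and recall that $L_n\leq C\beta_n$. We make three choices.
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
f(x)&N&\text{upper bound on }F&N\,\dE[F\de^F]\\\hline
c\,t_nx^2&1&Cu_n\beta_n\,\veps_0^2&O(u_n\beta_n)\\
c\,u_n^2t_n^2x^2&n&Cu_n^4\,\veps_0^2&O(nu_n^4)\\
c\,g(t_nx)&n&C\min(u_n^2\veps_0^2,\,u_n^3|\veps_0|^3)&O(nu_n^3)
\end{array}
\end{equation*}
In each row, \eqref{Scales} gives $F\leq\alpha\veps_0^2/2$ for large $n$, so the last column follows from the third one and \ref{H1}. All its entries are $o(b_n^2)$, again by \eqref{Scales}.
\end{proof}

\begin{lem}\label{LemRes}
The sequences $t_nT_n$ and $t_n^2D_n$ are negligible.
\end{lem}
\begin{proof}
The variable $\veps_1^2-\sigma^2$ is centered and has a finite Laplace transform near 0. Thus, for $c\in\dR$,
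\begin{equation*}
\ln\dE\exp\Big(c\,t_n\sum_{k=1}^n(\veps_k^2-\sigma^2)\Big)=O(nt_n^2)=O(b_n^2/\beta_n)=o(b_n^2).
\end{equation*}
By \eqref{Crit}, the first term of $t_nT_n$ is negligible. So are the other two, by Lemma \ref{LemThree} and stationarity.

Next, the Cauchy--Schwarz inequality, \eqref{Mart} at $2w$, and \eqref{Psi} give
\begin{equation*}
\big(\dE\,\de^{\langle w,M_n\rangle}\big)^2\leq\dE\,\de^{V_n(2w)}\leq\dE\exp\Big(C\|w\|^2\sum_{k=1}^n\|\Phi_{k-1}\|^2\Big).
\end{equation*}
Taking $w=u_nt_nv$, we deduce from Lemma \ref{LemThree} and \eqref{Crit} that $u_nt_nM_n$ is negligible. Finally, $t_n^2D_n=H_nJ_n(u_nt_nM_n)+u_nH_n(t_nT_n)$ by \eqref{Decomp}.
\end{proof}

\subsubsection{The Laplace transform}

Put $q(v)=\frac{\sigma^2}2\langle v,\Gamma v\rangle$.

\begin{lem}\label{LemLap}
Let $v_n\to v$ in $\dR^p$, let $(R_n)$ be real and negligible, and let $Y_n=t_n\langle v_n,M_n\rangle+R_n$. Then $b_n^{-2}\ln\dE\,\de^{Y_n}\to q(v)$.
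\end{lem}
\begin{proof}
By \eqref{Psi}, and since $nt_n^2=b_n^2/\beta_n$,
\begin{gather*}
\Big|V_n(t_nv_n)-\frac{\sigma^2}2t_n^2\langle v_n,S_{n-1}v_n\rangle\Big|\leq C\sum_{k=1}^ng(t_n\|\Phi_{k-1}\|),\\
t_n^2\langle v_n,S_{n-1}v_n\rangle=b_n^2\,\langle v_n,\beta_n^{-1}\Gamma_nv_n\rangle+\langle v_n\otimes v_n,t_n^2D_n\rangle .
\end{gather*}
So $V_n(t_nv_n)-q(v)b_n^2$ is negligible, by \eqref{Gam} and Lemmas \ref{LemThree} and \ref{LemRes}. Fix $a>0$ and apply this to $(av_n)$. The sequence $R_n'=a^2q(v)b_n^2-V_n(at_nv_n)-aR_n$ is then negligible, and \eqref{Mart} reads
\begin{equation*}
\ln\dE\,\de^{aY_n+R_n'}=a^2q(v)\,b_n^2 .
\end{equation*}
We remove $R_n'$ by H\"older's inequality. For $a>1$,
\begin{equation*}
\ln\dE\,\de^{Y_n}\leq\frac1a\ln\dE\,\de^{aY_n+R_n'}+\frac{a-1}a\ln\dE\,\de^{-R_n'/(a-1)}=a\,q(v)\,b_n^2+o(b_n^2).
\end{equation*}
For $a<1$,
\begin{equation*}
a^2q(v)\,b_n^2\leq a\ln\dE\,\de^{Y_n}+(1-a)\ln\dE\,\de^{R_n'/(1-a)}=a\ln\dE\,\de^{Y_n}+o(b_n^2).
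\end{equation*}
Divide by $b_n^2$, let $n\to\infty$, and then let $a\to1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{Thm}}\label{SecThm}

By stationarity, $Z_n$ has the same law as $(1-\rho_n)^{3/2}D_n/(b_n\sqrt n)$. By \eqref{Decomp}, for $\lambda\in\dR^{p^2}$, the variable $b_n^2\langle\lambda,Z_n\rangle$ therefore has the same law as
\begin{equation*}
t_n\langle v_n,M_n\rangle+R_n,\qquad\text{where}\quad v_n=h_n^{3/2}J_n^TH_n^T\lambda,\quad R_n=h_n^{3/2}\langle\lambda,H_nt_nT_n\rangle .
\end{equation*}
The sequence $(R_n)$ is negligible by Lemma \ref{LemRes}. Lemma \ref{LemLap} and \eqref{UpsJ} yield
\begin{equation*}
b_n^{-2}\ln\dE\,\de^{\,b_n^2\langle\lambda,Z_n\rangle}\to q\big(h^{3/2}J^TH^T\lambda\big)=\frac{h^3}2\langle\lambda,\Upsilon\lambda\rangle .
\end{equation*}
This is \eqref{GE} with $\Sigma=h^3\Upsilon$, and the theorem is proved. \qed

\subsubsection{Proof of Corollary \ref{Cor}}\label{SecCor}

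By Lemma \ref{LemLap}, $W_n=t_nM_n/b_n^2$ satisfies \eqref{GE} with $\Sigma=\sigma^2\Gamma$, hence an LDP whose good rate is the Legendre transform $q^*$ of $q$. The sequence in the corollary equals $G_nW_n$, where $G_n=h_n^{-1/2}n\beta_n(S_{n-1}^\pi)^{-1}$. Put $G=h^{-1/2}\Gamma_\pi^{-1}$.

We have $D_n/(n\beta_n)=t_n^2D_n/b_n^2$. By Lemma \ref{LemRes} and Markov's inequality, for all $r,c>0$,
\begin{equation*}
\dP\big(\|D_n\|>rn\beta_n\big)\leq\de^{-crb_n^2+o(b_n^2)} .
\end{equation*}
With \eqref{Gam} and the continuity of the inversion at $\Gamma_\pi$, this gives $b_n^{-2}\ln\dP(\|G_n-G\|>r)\to-\infty$ for all $r>0$, where the event is understood to include the case of a singular $S_{n-1}^\pi$. Distinguishing whether $\|W_n\|\geq\kappa$ or not, we get
\begin{equation*}
\limsup b_n^{-2}\ln\dP\big(\|G_nW_n-GW_n\|>r\big)\leq-\inf_{\|x\|\geq\kappa}q^*(x)
\end{equation*}
for all $r,\kappa>0$, and the right-hand side tends to $-\infty$ as $\kappa\to\infty$. Thus $G_nW_n$ and $GW_n$ are exponentially equivalent. The latter satisfies an LDP with good rate $q^*(G^{-1}x)=I_\theta^\pi(x)$, and such an LDP carries over to any exponentially equivalent sequence \cite[Thm.~4.2.13]{DZ}. \qed

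\subsubsection{Proof of Proposition \ref{Prop}}\label{SecProp}

The new condition means that $b_n\to\infty$ and $u_n\to0$. Nothing more about the scale was used outside Lemma \ref{LemThree}, so it suffices to prove that lemma again. Take $m\leq C\beta_n$ from Lemma \ref{LemMat} and let $\xi_k=\sum_{\ell=0}^{m-1}A_n^\ell U\veps_{k-\ell}$. Then
\begin{equation*}
\Phi_k=\sum_{j\geq0}A_n^{jm}\xi_{k-jm},\qquad\text{so that}\qquad\|\Phi_k\|\leq\sum_{j\geq0}2^{-j-1}\cdot2\|\xi_{k-jm}\|,
\end{equation*}
and the $\xi_k$ are i.i.d. along each residue class modulo $m$. By \eqref{Psi}, $\ln\dE\,\de^{\langle w,\xi_0\rangle}\leq Cs_n\|w\|^2\leq C\beta_n\|w\|^2$. Chernoff's bound on each coordinate shows that $\chi_n=\|\xi_0\|/\sqrt{\beta_n}$ satisfies $\dP(\chi_n>y)\leq2p\,\de^{-y^2/C}$. Hence $\sup_n\dE\,\de^{\gamma\chi_n^2}<\infty$ for some $\gamma>0$.

Let $f$ be one of the three functions in the proof of Lemma \ref{LemThree}, and now put $F=f(2\|\xi_0\|)$. For the first one, Lemma \ref{LemConv} gives $\dE\,\de^{f(\|\Phi_0\|)}\leq\dE\,\de^F=\dE\,\de^{4cu_n\chi_n^2}=O(1)$. For the other two, we use H\"older's inequality over the $m$ residue classes, and then Lemma \ref{LemConv} with the function $mf$ in each class. As in \eqref{Key},
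\begin{equation*}
\ln\dE\exp\Big(\sum_{k=1}^nf(\|\Phi_{k-1}\|)\Big)\leq\frac nm\ln\dE\,\de^{mF}\leq\dE\big[nF\de^{mF}\big].
\end{equation*}
In both cases $mF\leq Cu_n^2\chi_n^2\leq\gamma\chi_n^2/2$ for large $n$. Moreover, $nF\leq Cu_n^2b_n^2\chi_n^2$ for the second function and $nF\leq Cb_n^3n^{-1/2}\chi_n^3$ for the third. Since $u_n\to0$ and $b_n/\sqrt n\to0$, the right-hand side is $o(b_n^2)$. \qed

\end{document}
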